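# Per-Node FIFO Needs Asymptotically at Most Twice the Optimal Buffer in Saturated Multiuser Multi-Packet Transmission with Independent Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Access Point that can send $M$ packets at once to single-antenna nodes wastes spatial streams whenever its shared drop-tail buffer holds packets for fewer than $M$ nodes. We ask how much buffer is needed to make such short batches rare, and how much of it can be saved by replacing per-node FIFO with another scheduler. We consider a saturated system with independent packet errors and independent destinations, in which every node receives less than a fraction $1/M$ of the traffic. We find the exact exponent at which the fraction of short batches decays with the buffer size, for per-node FIFO and for the best causal scheduler. Per-node FIFO never has the optimal exponent. However, no scheduler can more than double its exponent, even if it knows all future destinations. The factor two is attained by causal scheduling with three nodes. The bound of two also holds against causal schedulers at every Poisson load above capacity on an ideal channel. For arbitrary destination sequences, in saturation and without errors, the sharp buffer factor for avoiding short batches altogether is $M$.

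## 1 Introduction

In Multiuser Multi-Packet Transmission (MPT), an Access Point (AP) sends a *space-batch* of up to $M$ packets with distinct destinations. A full buffer therefore does not guarantee a full batch. What matters is the number of destinations in the buffer, and this depends on the earlier choices of the scheduler.

Bellalta, Faridi, Barcelo, Daza and Oliver [1] study this system with a shared buffer of $K$ packets and per-node FIFO scheduling, which takes the oldest packets with distinct destinations. Their analysis uses a *blind estimate*, which treats the stored destinations as independent and uniform at every transmission. They note that this is an approximation, validate it by simulation, and leave the analysis of non-uniform traffic open. They choose the scheduler for its simplicity and fairness, and do not bound what another one could gain.

Related models appear in the study of memory interference [2, 3, 4], where Strecker's approximation [2] is the counterpart of the blind estimate. If synchronous batches are replaced by independent exponential servers, per-node FIFO becomes the multiserver station with concurrent classes, which has a product-form solution [5, 6]. That solution does not cover synchronous batches. Without errors or a buffer limit, per-node FIFO groups packets as greedy matching does on a complete uniform hypergraph. The stability of such matching models is studied in [7, 8].

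The closest work on optimal control is by Banerjee, Kanoria and Qian [9]. For closed networks with $K$ jobs, in which each demand is assigned one job through a compatibility graph, they show that a scaled MaxWeight rule attains the best loss exponent. We take two ideas from them: scaling the queue lengths, and deriving a max–min converse from the current state. Their theorem does not cover batch service or FIFO. The use of Lyapunov functions to obtain queueing exponents is also established [10]. Worst-case factors linear in the number of processors are known for FIFO in a different problem, the maximum flow time of parallel jobs [11]. We know of no earlier exponent for short batches under per-node FIFO, and of no bound on the buffer that other schedulers can save.

In this paper we answer both questions for a saturated AP with independent destinations and errors, when the largest traffic share $p_1$ is below $1/M$. We compute the exponent $\theta_F$ of per-node FIFO and the optimal causal exponent $\theta_*$, and prove that

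$$
\log\zeta\;\le\;\theta_F\;<\;\theta_*\;\le\;2\log\zeta,
\qquad
\zeta=\frac{1/p_1-\sigma}{M-\sigma},
\tag{1}
$$

where $\sigma$ is the probability that a transmission succeeds. The last bound also holds for schedulers that know all future destinations. Thus, as the tolerated fraction of short batches tends to zero, better scheduling always saves a constant fraction of the buffer, but never more than half. One half is attained.

Section 2 describes the system, and Section 3 derives the exponents. Section 4 proves (1), gives the extremal examples, and treats finite loads and arbitrary destination sequences. Section 5 concludes.

## 2 System Model and Assumptions

The AP serves $N$ nodes and sends at most $M\ge2$ packets per batch; our $M$ is the parameter $s_{\max}$ of [1]. The buffer holds $K\ge2M$ packets, including those being transmitted. An arriving packet is admitted if and only if there is room.

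Except in Section 4.5, the destinations of admitted packets are independent, with probabilities

$$
1/M>p_1\ge p_2\ge\dots\ge p_N>0 .
\tag{2}
$$

Each node can occupy only one of the $M$ streams, so $1/M$ is the natural limit on its share. Homogeneous traffic satisfies (2) exactly when $N>M$.

Each transmitted packet fails independently with probability $\varepsilon\in[0,1)$ and then keeps its place in the buffer. We write $\sigma=1-\varepsilon$. Successful packets depart at the end of the transmission. As in [1], the next batch is formed immediately, before the freed space is refilled.

Let $q_k$ be the number of stored packets when batch $k$ is formed, with $q_1=K-M$, and let $m_k$ be the size of that batch. Except in Section 4.4, the AP is *saturated*: the buffer fills up during every transmission. Then $q_k\ge K-M$, and transmission durations play no role, so the rates and channel conditions may be arbitrary.

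### 2.1 Packet Scheduling

Whenever the buffer is nonempty and the channel is free, a scheduler chooses between $1$ and $M$ stored packets with distinct destinations. It cannot discard packets.

A *causal* scheduler may use the past, the present state and independent randomness. A *look-ahead* scheduler also knows the destinations of all packets that will be admitted, but not the outcomes of future transmissions.

*Per-node FIFO* goes through the buffer from the oldest packet, skips destinations that it has already selected, and stops at $M$ packets. For a positive probability vector $y$, the *scaled longest-queue-first* scheduler $\mathrm{LQF}(y)$ serves the $M$ nonempty queues with the largest values of $Q_i/y_i$, where $Q_i$ is the number of packets stored for node $i$. If fewer than $M$ queues are nonempty, it serves them all.

A batch is *short* if $m_k<M$, and *full* otherwise. Our performance measure is

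$$
\delta(K)=\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\Pr\{m_k<M\}.
$$

The average space-batch size falls below $M$ by an amount between $\delta(K)$ and $(M-1)\delta(K)$. Hence $\delta$ and the lost multiplexing gain have the same exponent.

### 2.2 An Example of the System Operation

Let $M=2$, $K=6$ and $\varepsilon=0$, and let the destinations be $1,2,1,2,3,3,3,3,1,2,\dots$ Per-node FIFO sees $(1,2,1,2)$ and serves $\{1,2\}$. It next sees $(1,2,3,3)$ and serves $\{1,2\}$ again. It then sees $(3,3,3,3)$ and must send a short batch. Serving $\{1,3\}$ and $\{2,3\}$ in the second and third batches would have avoided this.

## 3 Analytical Model

For a vector $x$ indexed by the nodes, write $x(S)=\sum_{i\in S}x_i$ and $|x|=\sum_ix_i$. Logarithms are natural. Constants $C$ and $O(\cdot)$ may depend on $M,N,p,\varepsilon$ and on fixed auxiliary parameters, but not on $K$ or $k$. Table 1 lists the main notation.

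| Variable | Description |
|---|---|
| $\mathcal S$ | Sets $S$ of nodes with $1\le\lvert S\rvert\le M-1$ |
| $j,\ P$ | Size and traffic share $p(S)$ of the set $S$ under discussion |
| $g(u)$ | The function $\varepsilon+\sigma u$ |
| $\alpha_S,\ \gamma_S$ | Exponents attached to $S$, defined in (4) |
| $\theta_F,\ \theta_*$ | FIFO exponent and optimal causal exponent, defined in (6) |

*Table 1: Notation.*

### 3.1 The Exponents

For $S\in\mathcal S$ and $1\le z<1/P$, define

$$
w_S(z)=\frac{1-P}{1-Pz},\qquad
\Phi_S(z)=g(1/z)^j\,g(w_S(z))^{M-j}.
\tag{3}
$$

Since $w_S$ is the generating function of a geometric variable, $\log\Phi_S(e^t)$ is the cumulant generating function of a nonconstant variable. It is therefore strictly convex. It vanishes at $t=0$, where its derivative $\sigma(MP-j)/(1-P)$ is negative by (2). It tends to infinity as $e^t\uparrow1/P$.

Consequently, $\Phi_S=1$ has a unique root $z_S\in(1,1/P)$. Moreover, $\Phi_S<1$ on $(1,z_S)$ and $\Phi_S'(z_S)>0$. Put

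$$
\alpha_S=\log z_S,\qquad \beta_S=\log w_S(z_S),\qquad \gamma_S=\alpha_S+\beta_S .
\tag{4}
$$

We also need a second description of $\gamma_S$. Let

$$
\psi_1=g\big(P+(1-P)e^{-\tau}\big),\qquad
\psi_2=g\big(1-P+Pe^{\tau}\big),\qquad
\Psi_S(\tau)=\psi_1^{\,j}\,\psi_2^{\,M-j}.
\tag{5}
$$

At $\tau=\gamma_S$, the two arguments of $g$ equal $1/z_S$ and $w_S(z_S)$. Thus $\Psi_S(\gamma_S)=1=\Psi_S(0)$. As $\log\Psi_S$ is strictly convex, $\Psi_S(\tau)<1$ exactly when $0<\tau<\gamma_S$.

Finally, with $y$ ranging over all probability vectors on the nodes, define

$$
\theta_F=\min_{S\in\mathcal S}\alpha_S,\qquad
\theta(y)=\min_{S\in\mathcal S}\gamma_S\,y(S^c),\qquad
\theta_*=\max_y\theta(y),\qquad
\gamma_1=\gamma_{\{1\}} .
\tag{6}
$$

### 3.2 Upper Bound for Per-node FIFO

The blind estimate is exact for those packets that the scheduler has never had to look at. We therefore separate them from the others.

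Per-node FIFO can be implemented as follows. While the stored *read* packets have fewer than $M$ destinations and some stored packet is unread, read the oldest unread packet. Then send the oldest packet of every destination represented among the read packets.

Let $x_k$ count the stored read packets by destination just before batch $k$ is formed, so that $x_1=0$. Let $\mathcal F_k$ be the history at that moment, excluding the destinations of unread packets. Given $\mathcal F_k$, those destinations are independent with law $p$.

The support of $x_k$ has at most $M$ elements. If it has exactly $M$, then some coordinate equals $1$. Indeed, this holds when the $M$-th destination is read, and nothing more is read until the support shrinks.

**Lemma 1.** *For $1<z<e^{\theta_F}$, per-node FIFO satisfies $E[z^{|x_k|}]\le C$ for all $k$, and $\delta(K)\le Cz^{-K}$.*

*Proof.* For $S\in\mathcal S\cup\{\emptyset\}$, with $w_\emptyset=\Phi_\emptyset=1$, define

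$$
G_S(x)=z^{x(S)}\,w_S(z)^{-x(S^c)},\qquad
u_k(S)=E\big[G_S(x_k)\,\mathbf 1\{S\subseteq\operatorname{supp}x_k\}\big].
$$

If $S'=S\cap\operatorname{supp}x$, then $G_S(x)\le G_{S'}(x)$, because $w_S(z)\ge w_{S'}(z)$. Hence

$$
E[G_S(x_k)]\le\sum_{S'\subseteq S}u_k(S').
\tag{7}
$$

Reading one packet multiplies $G_S$ by a factor with mean $Pz+(1-P)/w_S(z)=1$. Let $x_k'$ be the vector after the reading for batch $k$. At most $K$ packets are read, so optional stopping gives $E[G_S(x_k')\mid\mathcal F_k]=G_S(x_k)$.

The event $S\subseteq\operatorname{supp}x_{k+1}$ requires $S\subseteq\operatorname{supp}x_k'$. In that case, the batch serves all $j$ nodes of $S$ and at most $M-j$ others. Since $g(w_S(z))\ge1$, the departures multiply $G_S$ by a factor with mean at most $\Phi_S(z)$. Together with (7), this gives

$$
u_{k+1}(S)\le\Phi_S(z)\sum_{S'\subseteq S}u_k(S').
\tag{8}
$$

We have $u_k(\emptyset)=1$, while $u_1(S)=0$ and $\Phi_S(z)<1$ for $S\in\mathcal S$. Induction on $|S|$ in (8) shows that $u_k(S)\le C$.

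Next,

$$
z^{|x_k|}\le C\sum_{S\in\mathcal S\cup\{\emptyset\}}G_S(x_k).
\tag{9}
$$

To see this, take $S=\operatorname{supp}x_k$ if the support has fewer than $M$ elements. Otherwise, remove from the support a node with coordinate $1$, which gives $G_S(x_k)=z^{|x_k|-1}/w_S(z)$. The first claim follows from (7) and (9).

For batch $k$ to be short, the destinations of all $q_k-|x_k|$ unread packets must lie in one set of $M-1$ nodes. Every such set has $p(S)<1/z$, so

$$
\Pr\{m_k<M\mid\mathcal F_k\}\le\binom N{M-1}z^{|x_k|-q_k}.
\tag{10}
$$

Since $q_k\ge K-M$, the second claim follows. ∎

### 3.3 Upper Bound for Scaled Longest Queue First

**Lemma 2.** *If $y$ is a positive probability vector and $0<\theta<\theta(y)$, then $\mathrm{LQF}(y)$ satisfies $\delta(K)\le Ce^{-\theta K}$.*

*Proof.* Let $\eta=\min_iy_i$. For batch $k$, let $Q$ be the queue vector when the batch is formed, $B$ the set of nodes served, and $X$ the queue vector just before the transmission ends. Then $|X|=K$ and $Q_i\le X_i\le Q_i+M$. The next value of $X$ is obtained by replacing each successful packet with a new, independent one.

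For a constant $L>0$ to be chosen, and for each nonempty set $U$ of nodes, put

$$
f(U)=\frac{X(U)}{y(U)}+L\,(1-y(U)),\qquad H_U=e^{-\theta f(U)} .
$$

Let $V_k$ be the sum of $H_U$ over the nonempty proper subsets $U$. Let $f_*$ be the minimum of $f$ over all nonempty subsets. The set of all nodes has $f=K$, so $e^{-\theta f_*}\le V_k+e^{-\theta K}$.

Fix a nonempty proper $U$, and let $S=U^c$ and $\tau=\theta/y(U)$. Each packet sent to $S$ multiplies $H_U$ by an independent factor with mean $\psi_1<1$, as defined in (5). Each packet sent to $U$ does so with mean $\psi_2>1$. There are three cases.

1. If $B\subseteq S$, the mean of the total factor is at most $\psi_1<1$.
2. If $S\subsetneq B$, then $S\in\mathcal S$ and $\tau<\gamma_S$. The mean is at most $\Psi_S(\tau)<1$.
3. Otherwise, there are nodes $i\in S\setminus B$ and $l\in B\cap U$.

Let $\kappa<1$ be a common bound for the first two cases. It does not depend on $L$.

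In the third case, we show that $H_U$ is negligible. The scheduling rule gives $Q_i/y_i\le Q_l/y_l$, so $X_i/y_i-X_l/y_l\le M/\eta$. The function

$$
\Delta(W)=X(W)+L\,y(W)(1-y(W))-f_*\,y(W)
$$

is nonnegative on every set $W$, including the empty set. Therefore

$$
\begin{aligned}
-\frac{2\Delta(U)}{\eta}
&\le\frac{\Delta(U\cup\{i\})-\Delta(U)}{y_i}+\frac{\Delta(U\setminus\{l\})-\Delta(U)}{y_l}\\
&=\frac{X_i}{y_i}-\frac{X_l}{y_l}-L(y_i+y_l)
\;\le\;\frac M\eta-2L\eta .
\end{aligned}
$$

It follows that $f(U)-f_*\ge\Delta(U)\ge L\eta^2-M/2$.

One step multiplies any $H_U$ by at most $e^{\theta M/\eta}$. Summing over $U$ gives

$$
E[V_{k+1}]\le\kappa E[V_k]+2^Ne^{\theta(M/\eta+M/2-L\eta^2)}\big(E[V_k]+e^{-\theta K}\big).
$$

Choose $L$ so that the second coefficient is at most $(1-\kappa)/2$. Then $\limsup_kE[V_k]\le e^{-\theta K}$.

If batch $k$ is short, some $Q_i$ is zero. Then $X_i\le M$ and $V_k\ge H_{\{i\}}\ge e^{-\theta(M/\eta+L)}$. Markov's inequality completes the proof. ∎

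### 3.4 Lower Bounds

All three lower bounds come from the same event. The packets for nodes outside a set $S$ are served unusually fast and replaced unusually rarely.

**Lemma 3.** *The following bounds hold, with error terms that do not depend on the scheduler.*

- *(a) Every causal scheduler has $\delta(K)\ge e^{-\theta_*K-O(\log K)}$.*
- *(b) Per-node FIFO has $\delta(K)\ge e^{-\theta_FK-O(\log K)}$.*
- *(c) Every look-ahead scheduler has $\delta(K)\ge e^{-\gamma_1K-O(\log K)}$.*

*Proof.* Fix $S\in\mathcal S$, write $z=z_S$ and $w=w_S(z_S)$, and drop the subscripts on $\alpha,\beta,\gamma$. Define

$$
\pi=Pz,\qquad a=\frac{j\sigma}{z\,g(1/z)},\qquad b=\frac{(M-j)\sigma w}{g(w)},
$$

$$
c=\pi b-(1-\pi)a,\qquad D=\pi\alpha-(1-\pi)\beta .
$$

Differentiating (3) gives $c=(1-\pi)z\Phi_S'(z)>0$. Direct expansion gives

$$
(1-\pi)(a+b)=b-c,\qquad
a\alpha-b\beta-(a+b)D=-c\gamma,\qquad
(1-\pi)\gamma+D=\alpha .
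\tag{11}
$$

*Two rare events.* Consider $n$ consecutive batches, starting with batch $k$. Draw a success indicator for each of the $M$ streams of each batch, whether or not the stream is used. Always place the packets for $S$ on streams among $1,\dots,j$. This does not change the law of the system.

Let $E_n$ be the event that streams $1,\dots,j$ have exactly $\lfloor an\rfloor$ successes in total, and the other streams have exactly $\lfloor bn\rfloor$. Put $d_n=\lfloor an\rfloor+\lfloor bn\rfloor$. For $\ell$ specified independent destinations, let $F_\ell$ be the event that at most $(1-\pi)\ell$ of them lie outside $S$. For $n,\ell=O(K)$,

$$
\Pr\{E_n\}\ge e^{n(a\alpha-b\beta)-O(\log K)},\qquad
\Pr\{F_\ell\}\ge e^{-\ell D-O(\log K)} .
\tag{12}
$$

For the first bound, change the success probabilities of the two groups of streams to $a/j$ and $b/(M-j)$. On $E_n$, the ratio of the original law to the new one is $\Phi_S(z)^nz^{\lfloor an\rfloor}w^{-\lfloor bn\rfloor}$, and $\Phi_S(z)=1$. For the second, change the share of $S$ to $\pi$. The ratio is then $1/z$ for each destination in $S$ and $w$ for each other destination. In both cases, Stirling's formula shows that a binomial variable equals the integer part of its mean with probability at least $K^{-O(1)}$.

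*A counting fact.* Number the packets in order of admission. Let $e_k$ be $K$ plus the number of departures before batch $k$. The *horizon* consists of the $K$ packets with index at most $e_k$ that have not yet departed. Some of them may not have arrived yet.

Suppose that $E_n$ occurs and all $n$ batches are full. Then exactly $d_n$ packets depart, all from the horizon or from the $d_n$ packets that follow it. At least $\lfloor bn\rfloor$ of them are for nodes outside $S$, because streams $j+1,\dots,M$ carry only such packets. This proves the following statement.

> **(∗)** If $E_n$ occurs, and the horizon and the next $d_n$ packets together contain fewer than $bn-1$ packets for $S^c$, then one of the $n$ batches is short.

*Proof of (a).* Condition on the history and on the destinations in the horizon, and let $Ky$ be the composition of the horizon. By (6), some $S\in\mathcal S$ has $\gamma_S\,y(S^c)\le\theta_*$. For this $S$, take $n=\lceil(Ky(S^c)+2)/c\rceil$.

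The next $d_n$ destinations are still independent with law $p$. If they satisfy $F_{d_n}$, the number of packets for $S^c$ in (∗) is at most

$$
Ky(S^c)+(b-c)n\le bn-2 .
$$

By (11) and (12), a short batch occurs with conditional probability at least

$$
e^{-c\gamma n-O(\log K)}\ge e^{-\theta_*K-O(\log K)} .
$$

This holds for a window of $O(K)$ batches starting at any $k$, which proves (a).

*Proof of (b).* Choose $S$ with $\alpha_S=\theta_F$. By Lemma 1, there is a constant $C_0$ with $\Pr\{|x_k|\le C_0\}\ge1/2$. Condition on $\mathcal F_k$ and suppose that $|x_k|\le C_0$. Take $n=\lceil((1-\pi)K+C_0+2)/c\rceil$.

Apply $F_\ell$ to the $\ell=K-|x_k|+d_n$ unread packets among those counted in (∗). The number of packets for $S^c$ is then at most

$$
C_0+(1-\pi)K+(b-c)n\le bn-2 .
$$

By (11) and (12), the event $E_n\cap F_\ell$ has conditional probability at least

$$
e^{-c\gamma n-DK-O(\log K)}=e^{-\alpha K-O(\log K)} .
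$$

The window again has length $O(K)$, which proves (b).

*Proof of (c).* The state may now depend on future destinations, so we place the rare destinations at fixed positions in the sequence. Take $S=\{1\}$, $n=\lceil(K+M+2)/c\rceil$ and $R=Mn$. Since $c<M$, we have $R>K$.

For $r\ge1$, let $k_r$ be the first batch with $e_k\ge rR$. The increments of $e_k$ are at most $M$, so $e_{k_r}<rR+M$ and $k_{r+1}\ge k_r+n$. Let $F^{(r)}$ be the event $F_{d_n}$ for packets $rR+1,\dots,rR+d_n$. On this event, the number of packets for $S^c$ in (∗), applied at batch $k_r$, is at most

$$
K+M+(b-c)n\le bn-2 .
$$

The success indicators from batch $k_r$ onwards are independent of the earlier history and of the entire destination sequence. The windows for different $r$ are disjoint. Hence the expected number of short batches among the first $t+n$ is at least

$$
\Pr\{E_n\}\sum_{r\ge1}\Pr\{F^{(r)},\ k_r\le t\}.
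$$

Every batch produces a departure with conditional probability at least $\sigma$. Thus $\Pr\{k_r\le t\}\to1$ as $t\to\infty$, uniformly for $r\le\sigma t/(2R)$. It follows that

$$
\delta(K)\ge\frac{\sigma}{2R}\Pr\{E_n\}\Pr\{F_{d_n}\}\ge e^{-\gamma_1K-O(\log K)} .\qquad∎
$$

### 3.5 Performance Metrics

Let $\delta_F(K)$ be the value of $\delta$ for per-node FIFO. Let $\delta_*(K)$ and $\delta_{\mathrm{LA}}(K)$ be its infima over causal and look-ahead schedulers. Since $\theta(y)$ is continuous, its maximum can be approached with positive vectors $y$. Lemmas 1–3 therefore give the following result.

**Theorem 1.** *In saturation, under (2), and for every $\varepsilon\in[0,1)$,*

$$
\delta_F(K)=e^{-\theta_FK+o(K)},\qquad
\delta_*(K)=e^{-\theta_*K+o(K)},\qquad
\delta_{\mathrm{LA}}(K)\ge e^{-\gamma_1K-o(K)} .
$$

All three quantities are positive for every $K$, by Lemma 3. As a target $\delta_0$ tends to zero, the smallest buffer that meets it is therefore asymptotic to $\log(1/\delta_0)/\theta_F$ for per-node FIFO, and to $\log(1/\delta_0)/\theta_*$ for optimal causal scheduling. With look-ahead, it is at least $(1-o(1))\log(1/\delta_0)/\gamma_1$.

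## 4 Results

We first compare the exponents and show that the comparison is sharp. We then examine the roles of saturation and of independent destinations.

### 4.1 Buffer Size

**Theorem 2.** *Under (2), for every $\varepsilon\in[0,1)$, and with $\zeta$ as in (1),*

$$
\log\zeta\le\theta_F<\theta_*\le\gamma_1\le2\log\zeta .
$$

*Consequently, in saturation and as $\delta_0\to0$, per-node FIFO meets the target $\delta_0$ with at most $2+o(1)$ times the buffer needed by any causal or look-ahead scheduler.*

*Proof.* The inequality $\theta_*\le\gamma_1$ is immediate from (6). We prove the other three, writing $\nu=1/p_1=\sigma+(M-\sigma)\zeta$. Note that $\zeta>1$ by (2).

*Step 1: $\theta_F<\theta_*$.* For $S\in\mathcal S$ and $\pi=Pz_S\ne P$,

$$
(1-P)\gamma_S-\alpha_S=(1-P)\log\frac{1-P}{1-\pi}+P\log\frac P\pi>0,
$$

because the right side is a relative entropy. Hence $\theta_*\ge\theta(p)>\theta_F$.

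*Step 2: $\log\zeta\le\theta_F$.* Put $r=g(1/\zeta)\in(0,1)$, so that $\nu=\zeta(M-1+r)$. For $S\in\mathcal S$, let $i=M-j\ge1$. Then $P\zeta\le j/(M-1+r)<1$. By Bernoulli's inequality,

$$
g(w_S(\zeta))=1+\frac{(1-r)P\zeta}{1-P\zeta}
\le1+\frac{j(1-r)}{i-1+r}
\le\Big(1+\frac{1-r}{i-1+r}\Big)^{j}
=\Big(1-\frac{1-r}{i}\Big)^{-j}.
$$

Bernoulli's inequality also gives $(1-(1-r)/i)^i\ge r$. Thus $\Phi_S(\zeta)\le r^jr^{-j}=1$, and so $z_S\ge\zeta$.

*Step 3: $\gamma_1\le2\log\zeta$.* It suffices to show that $\Psi:=\Psi_{\{1\}}(2\log\zeta)\ge1$. Put

$$
s=\sigma/M\le\tfrac12,\qquad v_+=1+s(\zeta-1),\qquad v_-=1-s(1-1/\zeta).
$$

Then $\nu=M\zeta v_-$ and $\nu+\sigma(\zeta^2-1)=M\zeta v_+$. The factors in (5) are

$$
\psi_2=1+\frac{\sigma(\zeta^2-1)}{\nu}=\frac{v_+}{v_-},\qquad
\psi_1=\varepsilon+\frac{\psi_2-\varepsilon}{\zeta^2}.
$$

Therefore

$$
\Psi=\Big(\zeta^{-2}+\varepsilon(1-\zeta^{-2})\frac{v_-}{v_+}\Big)\Big(\frac{v_+}{v_-}\Big)^{M}.
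\tag{13}
$$

Keep $\zeta$ and $\sigma$ fixed, and regard (13) as a function of a real variable $M\ge2$. The first factor is nondecreasing in $M$. For the second,

$$
\frac{d}{dM}\Big(M\log\frac{v_+}{v_-}\Big)=\log\frac{v_+}{v_-}-\frac{v_+-v_-}{v_+v_-}.
$$

With $d=\zeta+1/\zeta-2>0$, the bound $s\le1/2$ gives

$$
v_+v_-=1+s(1-s)d\ge1+\frac{sd}2=\frac{v_++v_-}{2}.
$$

Since $\log u\ge2(u-1)/(u+1)$ for $u\ge1$, the derivative is nonnegative. So (13) is smallest at $M=2$.

At $M=2$ we have $\nu=\sigma+(2-\sigma)\zeta$, and expanding $\psi_1\psi_2$ gives

$$
\Psi-1=\frac{\sigma(1-\zeta^{-2})}{\nu^2}\Big[\zeta^2(\varepsilon\nu+\sigma)-(\nu-1)(\nu-\sigma)\Big].
$$

The bracket equals $\varepsilon(\nu-\sigma)(\zeta-1)^2\ge0$.

The statement about buffer sizes now follows from Section 3.5. ∎

### 4.2 Heterogeneous Traffic Loads

The factor two is attained by a small network. Let $M=2$ and $\varepsilon=0$. The sets in $\mathcal S$ are singletons, and (3) gives

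$$
\alpha_{\{i\}}=\log\frac{1-p_i}{p_i},\qquad\gamma_{\{i\}}=2\alpha_{\{i\}} .
$$

Take three nodes with $p=(0.4,0.3,0.3)$. Then $\theta_F=\log(3/2)$. For $y=(0,\frac12,\frac12)$,

$$
\theta(y)=\min\{\log(9/4),\log(7/3)\}=2\theta_F .
$$

Hence $\theta_*=2\theta_F$. In this network, optimal causal scheduling needs asymptotically exactly half the buffer of per-node FIFO, and look-ahead does not improve the exponent further.

### 4.3 Number of Users

Under homogeneous traffic, $\theta(y)$ is concave and symmetric, so it is maximized by the uniform vector. Ordinary longest queue first therefore attains $\theta_*$.

The factor two cannot be improved for homogeneous traffic either. For $M=2$ and $\varepsilon=0$, the formulas of Section 4.2 give $\theta_*/\theta_F=2(1-1/N)$.

The same limit is approached with many antennas. Let $\varepsilon=0$, $P=j/N$ and $t=(1-P)\tau\ge0$. Bennett's bound [12] for a Bernoulli variable states that

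$$
\log(1-P+Pe^\tau)\le P\tau+\frac{P}{1-P}(e^t-1-t).
$$

Since $\Psi_S(\tau)=e^{-j\tau}(1-P+Pe^\tau)^M$, we obtain

$$
\log\Psi_S(\tau)\le\frac{j}{1-P}\Big(\frac MN(e^t-1)-t\Big).
$$

Thus $\theta_*\ge t_0$, where $(e^{t_0}-1)/t_0=N/M$. For $N=M+\lceil\sqrt M\rceil$ and $M\to\infty$, we have $t_0\sim2/\sqrt M$. On the other hand, $z_S<1/P$ gives $\theta_F<\log(N/(M-1))\sim1/\sqrt M$. Hence $\theta_*/\theta_F\to2$.

We can also compare these exponents with the blind estimate of [1]. The probability that $q$ independent uniform destinations cover fewer than $M$ nodes lies between $((M-1)/N)^q$ and $\binom N{M-1}$ times that value. In saturation, the estimate therefore predicts the exponent

$$
\theta_B=\log\frac N{M-1}>\theta_F .
$$

So it understates the fraction of short batches by a factor that is exponential in $K$.

| $M$ | $N$ | Blind $\theta_B$ | FIFO $\theta_F$ | Optimal $\theta_*$ | $\theta_*/\theta_F$ |
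|---|---|---|---|---|---|
| 2 | 3 | 1.099 | 0.693 | 0.924 | 1.33 |
| 2 | 16 | 2.773 | 2.708 | 5.078 | 1.88 |
| 8 | 9 | 0.251 | 0.191 | 0.234 | 1.22 |
| 8 | 16 | 0.827 | 0.825 | 1.315 | 1.59 |
| 8 | 32 | 1.520 | 1.520 | 2.497 | 1.64 |

*Table 2: Rounded exponents in saturation, for homogeneous traffic and $\varepsilon=0$.*

Table 2 shows that the blind exponent is very accurate for $M=8$ and $N=16$ or $32$, two configurations used in [1]. In these configurations, longest queue first asymptotically saves about 37% and 39% of the buffer. In the two rows with $N=M+1$, the blind estimate predicts an exponent that no causal scheduler can achieve.

### 4.4 Non-Saturation Conditions

Now let packets arrive as a Poisson process of rate $\lambda$, under the ideal channel conditions of [1]. Thus $\varepsilon=0$, and a batch of $m$ packets lasts $T(m)=c_0+c_1m$, with $c_0>0$ and $c_1\ge0$. A packet that arrives to an empty system is sent alone.

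Let $\rho=\lambda T(M)/M$. When $\rho<1$, there is not enough traffic to fill almost all batches, so we assume $\rho>1$. Let $\theta_0$ be the positive root of $\rho(1-e^{-\theta})=\theta$.

**Theorem 3.** *Under (2), with an ideal channel and $\rho>1$,*

$$
\delta_F(K)=e^{-\min(\theta_0,\theta_F)K+o(K)},\qquad
\delta_*(K)\ge e^{-\min(\theta_0,\theta_*)K-o(K)} .
$$

*Hence no causal scheduler more than doubles the exponent of per-node FIFO. If $\rho\le\theta_F/(1-e^{-\theta_F})$, no causal scheduler improves it at all.*

*Proof.* The bound $u_k(S)\le C$ and inequalities (7)–(10) were derived without using saturation. The same is true of parts (a) and (b) of Lemma 3.

For the upper bound, fix $z$ with $0<\log z<\min(\theta_0,\theta_F)$. Then $\kappa=ze^{-\rho(1-1/z)}<1$. Let $h_k=K-q_k$, and let $A_k$ be the number of arrivals during transmission $k$. We have

$$
h_{k+1}\le(h_k-A_k)^++m_k .
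$$

Given the batch, $A_k$ is Poisson with mean $\lambda T(m_k)\ge\rho m_k$. Therefore

$$
E[z^{h_{k+1}}\mid\mathcal F_k,x_k']\le\kappa^{m_k}z^{h_k}+z^{m_k}\le\kappa z^{h_k}+z^M .
$$

Define $\tilde u_k(S)$ as $u_k(S)$, with an additional factor $z^{h_k}$ inside the expectation. Without errors, $x_{k+1}$ is determined by $x_k'$. The argument for (8) then gives

$$
\tilde u_{k+1}(S)\le\Phi_S(z)\sum_{S'\subseteq S}\big(\kappa\,\tilde u_k(S')+z^Mu_k(S')\big),
$$

also for $S=\emptyset$. Since $h_1=M$, induction on $|S|$ yields $\tilde u_k(S)\le C$. The pointwise inequality behind (7), together with (9), gives $E[z^{h_k+|x_k|}]\le C$. By (10), $\delta_F(K)\le Cz^{-K}$.

It remains to prove a lower bound with exponent $\theta_0$ for every causal scheduler. If $n$ consecutive batches are full, there is no idle period between them. They then last exactly $nT(M)$, and at least $Mn-K$ packets must arrive during that time.

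Put $\rho'=\rho e^{-\theta_0}$. We have $\rho'<1$, because the strictly concave function $\rho(1-e^{-\theta})-\theta$ has negative slope at $\theta_0$. Take $n=\lceil(K+1)/(M(1-\rho'))\rceil$, so that $\rho'Mn<Mn-K$. By Stirling's formula and $\rho-\rho'=\theta_0$, the probability of exactly $\lfloor\rho'Mn\rfloor$ arrivals is

$$
e^{-Mn(\rho-\rho'-\rho'\theta_0)-O(\log K)}=e^{-\theta_0K-O(\log K)} .
$$

Every window of $n=O(K)$ batches contains a short batch with at least this probability. Combining this with Lemma 3(a) and (b) proves the two formulas. The last two claims follow from Theorem 2 and from the fact that $\theta/(1-e^{-\theta})$ is increasing. ∎

For the parameters of [1] with $M=8$ and $N=16$, per-node FIFO thus has the optimal exponent at all offered loads between the capacity, about 101 Mbps, and about 149 Mbps.

### 4.5 Arbitrary Destination Sequences

Finally, we drop all assumptions on the destinations and ask for the buffer that avoids short batches altogether. The sharp factor is now $M$.

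**Theorem 4.** *Consider a saturated system without errors.*

- *(a) If some look-ahead scheduler with buffer $K$ sends only full batches on a given destination sequence, then so does per-node FIFO with buffer $MK$.*
- *(b) Let $N=2M-1$, and let $K\ge3M$ be a multiple of $M$. There is a sequence on which some scheduler with buffer $K$ sends only full batches, while per-node FIFO sends a short batch for every buffer size $K'$ with $2M\le K'\le M(K-2M)$.*

*Proof of (a).* Put $J=K-M$. Feed the sequence, one packet at a time, to two processes. The first has content $o$ and sends the next batch of the given scheduler whenever $|o|=J$. The second has content $x$ and sends one packet per destination whenever it holds $M$ destinations. Thus $x$ counts the read packets of per-node FIFO with an unlimited buffer.

For $0\le|S|\le M-1$, define

$$
\varphi(S)=\frac{J+x(S^c)-o(S^c)}{M-|S|}\ge0 .
$$

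We claim that, at all times and for all such $S$,

$$
J+|x|-|o|\le M\varphi(S).
\tag{14}
$$

This holds when $x=o=0$, and feeding a packet changes neither side. When the first process sends a batch, the left side increases by $M$. Each $\varphi(S)$ increases by at least $1$, since at least $M-|S|$ of the packets sent are for $S^c$.

When the second process sends a batch, the left side decreases by $M$. If $S$ is contained in the support of the new $x$, all its nodes were served, so $\varphi(S)$ decreases by exactly $1$ and (14) is preserved. For any other $S$, let $S'=S\cap\operatorname{supp}x$. Passing from $S$ to $S'$ does not increase the numerator of $\varphi$, and it increases the denominator. Hence $\varphi(S)\ge\varphi(S')$, which proves (14).

Before each packet is fed, $x$ has fewer than $M$ destinations. Taking $S=\operatorname{supp}x$ in (14) gives $|x|\le MJ$. So per-node FIFO never needs more than $MJ+1$ stored packets to complete a batch. With buffer $MK$, it has $MK-M\ge MJ+1$ packets available.

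*Proof of (b).* Divide the nodes into a group $A$ of $M$ nodes and a group $B$ of $M-1$ nodes. The sequence consists of $J$ packets cycling through $A$, then $M(J-M)$ packets cycling through $B$, and then packets cycling through $A$ forever.

Per-node FIFO sends the first $J$ packets in its first $J/M$ batches. If $K'\le M(J-M)=M(K-2M)$, it then holds only packets for $B$, and its next batch is short.

With buffer $K$, first send one batch to $A$, which leaves $J-M$ packets for $A$ in store. Each of the next $J-M$ batches finds $M$ new packets for $B$, and serves all of $B$ together with one stored packet for $A$. Each later batch finds $M$ new packets for $A$ and sends them. All these batches are full. ∎

## 5 Conclusions

For a saturated AP with independent destinations and traffic shares below $1/M$, we have found the exact short-batch exponents of per-node FIFO and of optimal causal scheduling. Both lie between $\log\zeta$ and $2\log\zeta$, where $\zeta$ depends only on the number of streams, the error probability and the largest traffic share. The simplicity of per-node FIFO therefore costs asymptotically at most a factor of two in buffer, and this factor is attained. The bound of two persists against causal schedulers at finite loads above capacity on an ideal channel. For arbitrary sequences, in saturation and without errors, the sharp factor is $M$.

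The stochastic results concern fixed $M$ and $N$ with $K\to\infty$, and they measure batch sizes rather than the rate gains of channel-aware user selection. Three questions remain open: the subexponential factors that matter for small buffers, the exact optimal exponent at finite loads with $\theta_0>\theta_F$, and the extension of Theorem 3 to packet errors.
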